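# KERNEL-FREE CERTIFICATES FOR THE WORST-CASE SENSITIVITY OF A STATIONARY GAUSSIAN CONTRAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certificates for a worst-case contrast $M=\sup_z|\Delta(z)|$ usually take a Lipschitz constant or a covariance kernel as input. We show that on a grid neither is needed if $\Delta$ is drawn from some stationary Gaussian law. Only bounds on its second moment and on the noise, possibly zero, are supplied. One procedure returns a uniform confidence band that is valid for **every** stationary covariance. In fixed dimension and under Gaussian noise, knowing the covariance saves at most polylogarithmic factors in width and in queries, beyond the cost of estimating one mean. On finite abelian groups, including the Boolean cube, these factors are polynomial in the dimension. We also prove that every such field falls away from its maximizer at least as fast as the standard deviation of its second differences, up to logarithms. For each fixed but unknown Matérn or squared-exponential kernel, this gives an interval for $M$ of length $2\epsilon$ from $\tilde O(1+\sigma^2/\epsilon^2)$ queries, with any fixed probability below one. On the continuum a crude roughness bound $L$ is still supplied, but its price is polylogarithmic in $L$, where Lipschitz certificates pay $L^d$. All probabilities include the draw of the field.

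## 1 INTRODUCTION

An input can be declared irrelevant only if its effect is small at every setting of the other inputs. Anonymous (2026) formalizes this through the worst-case controlled contrast
$$M=\sup_{z\in[-1,1]^d}|\Delta(z)|$$
and certifies $M\le\tau$ at a cost of order $L^d\int(\tau-|\Delta|)^{-(d+2)}$, up to logarithms and additive terms. The Lipschitz constant $L$ must come from outside. Understating it produces false certificates, and overstating it multiplies the cost by a $d$-th power. That work leaves the learning of smoothness unaddressed.

For an arbitrary fixed surface, smoothness cannot be learned, because a spike can hide between the queries. Gaussian-process methods exclude spikes by assuming a kernel, which is another externally supplied statement of smoothness. We keep only the qualitative part of that model: the surface is stationary and Gaussian. Its spectrum may be rough, anisotropic, periodic, lacunary or singular.

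This is enough. Separate frequency bands of such a field have independent signs. We build an estimator whose error inherits this cancellation even though its frequencies are selected from the data. Its uniform error is then controlled by its sparsity and its mean-square error, and both can be checked without smoothness.

### 1.1 THEOREM-LEVEL RELATION TO EARLIER WORK

**Theorems 1–2: adaptation to every spectrum.** The Gaussian-process guarantees of Srinivas et al. (2010) and Gotovos et al. (2013) use a known kernel. Berkenkamp et al. (2019) and Capone et al. (2022) allow unknown hyperparameters in a given family. On an interval, Avron et al. (2019) sample without knowing the spectrum but use it for reconstruction, and Meyer & Musco (2020) tune spectral-mixture kernels. Both control mean-square error. Juditsky & Nemirovski (2009) adapt to unknown filters on a fully observed grid. Theorem 1 allows every spectrum, counts queries, and certifies the uniform error.

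Adaptive confidence statements are impossible in general when coverage is required at each fixed function (Low, 1997). Self-similarity conditions restore them (Giné & Nickl, 2010). We instead average over the field and place no condition on spectral decay. Theorem 2 is a time–bandwidth count in the spirit of Landau (1967).

**Theorems 3–4: the shape of the peak.** Under a known Lipschitz bound with slack, the integral cost is necessary (Zhao, 2026). At a nondegenerate interior peak it has order $L^d\sigma^2\epsilon^{-2-d/2}$. Faster rates are known for a given Gaussian prior with quadratic peaks (de Freitas et al., 2012; Scarlett, 2018; Iwazaki, 2025) or Brownian paths (Grill et al., 2018). Theorem 3 controls the peak for every stationary covariance, and Theorem 4 exploits it without knowing the covariance.

**Borrowed tools.** We use the random-sign argument of Salem & Zygmund (1954), the thresholding benchmark of Donoho & Johnstone (1994), and residual correction with fresh samples as in Gross (2011). Lindeberg replacement, the Cameron–Martin formula and dissociated sets (Tao & Vu, 2006) are classical.

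**Contributions.** The main results are the kernel-free band with its known-kernel lower bound (Theorems 1–2), and the peak inequality with the certificate it yields (Theorems 3–4). Proposition 1 shows that neither stationarity nor Gaussianity can simply be dropped.

## 2 TARGET AND ACCESS MODEL

For one candidate input, $\Delta(z)$ is the difference in mean cost between its two settings when the remaining inputs are fixed at $z$. For $p$ candidates, replacing $\alpha$ by $\alpha/p$ gives family-wise guarantees. We do not restrict costs to a bounded range.

We work on the grid $\Omega=\{0,\dots,K-1\}^d$, with $K$ a power of two, and put $M=\max_\Omega|\Delta|$. The number of queries is $T$.

**Assumption 1 (stationary Gaussian contract).** The field $\Delta$ is real, stationary and Gaussian on $\mathbb Z^d$, with $\mathbb E\Delta(x)^2\le1$. A query at $x\in\Omega$ returns $\Delta(x)$ plus noise. Given $\Delta$ and the past, the noise is centred and $\sigma$-sub-Gaussian for a known $\sigma\ge0$.

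Write $e(t)=e^{2\pi it}$. The constant mean $\mu$ is unknown, as is the spectral measure $\nu$ on $\mathbb T^d$ defined by
$$\operatorname{Cov}(\Delta(x+u),\Delta(x))=\int e(\xi\cdot u)\,d\nu(\xi).$$
Any other second-moment bound can be scaled to one, and then enters only through logarithms. Coverage for every such law implies coverage for every mixture of them.

**From the grid to the continuum.** Identify $\Omega$ with the cell centres of $[-1,1]^d$. Suppose a continuous stationary Gaussian field satisfies
$$\mathbb E(\Delta(z)-\Delta(z'))^2\le L^2\|z-z'\|_\infty^{2H}$$
for supplied $L\ge1$ and $H\in(0,1]$. By Dudley's bound and Gaussian concentration, with probability $1-\alpha$ its oscillation on every cell is $O_{d,H}\big(LK^{-H}\sqrt{\log(2K/\alpha)}\big)$. This is below $\epsilon$ for some $K$ with $\log K=O_{d,H}(\log(L/(\alpha\epsilon)))$. Our grid certificates therefore extend to the continuum with an extra allowance $\epsilon$ and an extra error probability $\alpha$.

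**Notation.** Fix $\alpha\le1/10$ and $\epsilon\in\{1,\frac12,\frac14,\dots\}$. Constants $c,C$ depend only on $d$ and may change between lines. Set
$$\ell=\lceil C_*\log(2|\Omega|/(\alpha\epsilon))\rceil,$$
where $C_*$ is a sufficiently large such constant, chosen last. On $\mathbb Z^d$ and $\mathbb T^d$, $\|\cdot\|$ is the max-distance to zero.

The *spectral covering number* $k(h,\rho)$ is the least $k\ge0$ for which some $\xi_1,\dots,\xi_k$ satisfy
$$\nu\{\xi:\|\xi-\xi_j\|>1/h\ \text{for all }j\}\le\rho^2 .$$
It counts the frequencies that matter on a cube of side $h$ at accuracy $\rho$. The *second-difference scale* is
$$D(u)^2=\mathbb E\big(\Delta(u)+\Delta(-u)-2\Delta(0)\big)^2=4\int\psi_u^2\,d\nu,\qquad \psi_u(\xi)=1-\cos(2\pi\xi\cdot u).$$
Note that $D\le4$. The procedures know neither $k$ nor $D$.

## 3 KERNEL-FREE BANDS AND WORST-CASE SENSITIVITY CERTIFICATES

**Theorem 1 (kernel-free band).** There are $A=\ell^C$ and a procedure $\mathrm{BAND}(Q,\rho)$, using only $d,K,\sigma,\alpha,\epsilon$, with the following property under Assumption 1. Call it on adaptively chosen dyadic cubes $Q\subseteq\Omega$ and half-widths $\rho\in\{1,\frac12,\dots,\epsilon\}$, each pair at most once. With probability at least $1-\alpha$, every call returns $\hat\Delta$ with $\max_Q|\hat\Delta-\Delta|\le\rho$ after at most
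$$A\,\big(1+k(h,\rho/A)\big)\big(1+\sigma^2/\rho^2\big)\tag{1}$$
queries, where $h$ is the side of $Q$.

**Theorem 1A (groups).** Let $\Omega$ instead be a finite abelian group on which $\Delta$ is stationary and Gaussian, with the same moment and noise conditions. Let $k(\rho)$ be the least number of characters outside which the spectral mass is at most $\rho^2$. Then Theorem 1 holds for $Q=\Omega$, with $k(\rho/A)$ in (1) and with absolute constants $C,C_*$. In particular, $A$ is polynomial in $d$ on $\{-1,1\}^d$.

The procedure and both proofs are in Appendices A–C. The next result shows that (1) is close to the best possible even when the law is revealed.

**Theorem 2 (known-kernel lower bound).** Under Assumption 1, let the noise be independent $N(0,\sigma^2)$, and let $\rho>0$. Suppose an adaptive procedure, which may know $\mu$ and $\nu$, stops almost surely and achieves $\max_\Omega|\hat\Delta-\Delta|\le\rho$ with probability at least $1-\alpha$. Then, with probability at least $1-2\alpha$,
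$$T\ge c\,k(K,3\rho)\,(1+\sigma^2/\rho^2).\tag{2}$$
On a finite abelian group the same holds with $k(3\rho)$ and an absolute $c$.

*Proof.* Given the transcript, $\Delta$ is Gaussian, and its variance $v(z)$ is the kriging variance of the realized design $x_1,\dots,x_T$. By Markov's inequality, the posterior coverage is at least $1/2$ with probability at least $1-2\alpha$. Fix such a transcript. The median of $|N(0,1)|$ exceeds $2/3$, so $v(z)\le9\rho^2/4$ for all $z$.

Give $\Omega$ the uniform probability measure. Let $S:\mathbb C^T\to L^2(\Omega)$ be the kriging map. Put $e_\xi(z)=e(\xi\cdot z)$ and $X_\xi=(e_\xi(x_t))_{t\le T}$. Averaging $v(z)$ gives
$$\int\|e_\xi-SX_\xi\|_2^2\,d\nu(\xi)+\sigma^2\|S\|_{\rm HS}^2\le9\rho^2/4 .$$
Hence $\Xi=\{\xi:\|e_\xi-SX_\xi\|_2\le1/2\}$ has $\nu(\Xi^c)\le9\rho^2$. A maximal set $\xi_1,\dots,\xi_k\in\Xi$ with mutual distances above $1/K$ therefore has $k\ge k(K,3\rho)$.

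For frequencies so separated, the large sieve (Huxley, 1968) states that
$$\sum_j|\langle g,e_{\xi_j}\rangle|^2\le C\|g\|_2^2\qquad\text{for all }g\in L^2(\Omega).$$
Apply it to an orthonormal basis of the range of $S$. The projection of each $e_{\xi_j}$ on that range has squared norm at least $3/4$, so $3k/4\le CT$. Applying it to the columns of $S$ gives
$$k/2\le\sum_j\operatorname{Re}\langle SX_{\xi_j},e_{\xi_j}\rangle\le\sqrt{kT}\Big(\sum_j|S^*e_{\xi_j}|^2\Big)^{1/2}\le C\sqrt{kT}\,\|S\|_{\rm HS}.$$
Thus $k\sigma^2\le CT\rho^2$, and the two bounds give (2). On a group, take all characters in $\Xi$ and use Bessel's inequality. □

Compare (1) at half-width $\epsilon$ with (2) at half-width $\epsilon/(3A)$. Apart from the cost $1+\sigma^2/\epsilon^2$ of one mean, knowledge of the kernel is worth at most polylogarithmic factors in width and in queries.

To certify $M$, accuracy is needed only near the extremes. The next theorem locates that region.

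**Theorem 3 (peak inequality).** Under Assumption 1, let $\delta\in(0,1)$. With probability at least $1-\delta$, some maximizer $x^*$ of $\Delta$ on $\Omega$ satisfies
$$\Delta(x^*)-\Delta(y)\ge\delta\,\ell^{-4}D(y-x^*)\quad\text{for all }y\in\Omega\text{ with }D(y-x^*)\ge\epsilon .\tag{3}$$
Conversely, with probability at least $1-\alpha$, every maximizer satisfies $\Delta(x^*)-\Delta(x^*+u)\le\sqrt{2\ell}\,D(u)$ whenever $x^*\pm u\in\Omega$.

*Proof. A small generating set.* Put $\rho_j=2^j\epsilon$ for $1\le j\le J=\log_2(4/\epsilon)\le\ell$, and let
$$\mathcal B(\rho)=\{u\in\Omega-\Omega:D(u)\le\rho\}.$$
In $\mathcal B(\rho_j)$ choose a maximal set $G_j$ whose subset sums are all distinct. Its size $r$ satisfies $2^r\le(2rK+1)^d$, so $r\le\ell$. By maximality, every $u\in\mathcal B(\rho_j)$ is a combination of $G_j$ with coefficients in $\{0,\pm1\}$. The function $\sqrt{2\psi_u}=|1-e(\xi\cdot u)|$ is even and subadditive in $u$. Cauchy–Schwarz therefore gives
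$$\psi_u\le\ell\sum_{v\in G_j}\psi_v\qquad(u\in\mathcal B(\rho_j)).$$
Define $\Psi=\sum_j\rho_j^{-1}\sum_{v\in G_j}\psi_v\ge0$. Then $\|\Psi\|_{L^2(\nu)}\le\ell^2/2$. If $u\in\Omega-\Omega$ has $D(u)\ge\epsilon$, choose $j$ with $\rho_j/2\le D(u)\le\rho_j$ to obtain
$$\int\Psi\psi_u\,d\nu\ge\frac{1}{\ell\rho_j}\int\psi_u^2\,d\nu\ge\frac{D(u)}{8\ell}.\tag{4}$$

*A shift that sharpens the peak.* Let
$$W_x=\sum_j\rho_j^{-1}\sum_{v\in G_j}\big[\Delta(x)-\tfrac12\Delta(x+v)-\tfrac12\Delta(x-v)\big].$$
This variable is centred Gaussian with standard deviation $s=\|\Psi\|_{L^2(\nu)}$. The function $g_x(y)=\operatorname{Cov}(\Delta(y),W_x)$ satisfies
$$g_x(x)-g_x(y)=\int\Psi\psi_{y-x}\,d\nu\ge0 .$$
Choose one point from each class of points of $\Omega$ at which $\Delta$ is almost surely equal. For these points, the events $\mathcal C_x=\{x\text{ maximizes }\Delta\}$ partition the probability space up to null sets.

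For $t>0$, the event $\mathcal C'_x=\{x\text{ maximizes }\Delta-tg_x\}$ is contained in $\mathcal C_x$. The Cameron–Martin formula gives
$$\Pr(\mathcal C_x')=\mathbb E\big[\mathbf 1_{\mathcal C_x}e^{-tW_x-t^2s^2/2}\big]\ge\mathbb E\big[\mathbf 1_{\mathcal C_x}(1-tW_x-t^2s^2/2)\big].$$
Sum over $x$, use $\mathbb E\max_xW_x\le s\sqrt{2\log|\Omega|}\le s\sqrt\ell$, and take $t=\delta\ell^{-5/2}$. Then
$$\Pr\Big(\bigcup_x\mathcal C'_x\Big)\ge1-\delta/2-\delta^2/8\ge1-\delta.$$
On $\mathcal C_x'$, (4) gives $\Delta(x)-\Delta(y)\ge tD(y-x)/(8\ell)$ whenever $D(y-x)\ge\epsilon$. This implies (3), since $\ell\ge64$.

For the converse, the drop to $x^*+u$ is at most $2\Delta(x^*)-\Delta(x^*+u)-\Delta(x^*-u)$. A Gaussian union bound over centres and steps finishes the proof. □

**The certificate.** Start with $U=\Omega$. For $\rho=1,\frac12,\dots,\epsilon$, do the following.

1. For each dyadic side $h$, start a run of $\mathrm{BAND}(Q,\rho)$ over the side-$h$ cubes that meet $U$. Interleave these runs query by query. Let $\hat\Delta$ be the output of the first to finish, and abandon the others.
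2. Put $\hat M=\max_U|\hat\Delta|$ and output $[\hat M-\rho,\hat M+\rho]$.
3. Replace $U$ by $\{x\in U:|\hat\Delta(x)|\ge\hat M-2\rho\}$.

Given a tolerance $\tau$, report SENSITIVE when a lower endpoint exceeds $\tau$ and INSENSITIVE when an upper endpoint is at most $\tau$. If neither happens, report UNRESOLVED.

Let $\mathcal N(\mathcal B,h)$ be the least number of side-$h$ cubes that cover $\mathcal B$.

**Theorem 4 (kernel-free sensitivity certificate).** Under Assumption 1, with probability at least $1-\alpha$ all the intervals contain $M$. On this event no decisive report is wrong, and the report is decisive if $|M-\tau|>2\epsilon$. For every $\delta>0$, with probability at least $1-\alpha-2\delta$,
$$T\le A\max_{\epsilon\le\rho\le1}\ \min_{1\le h\le K}\ \mathcal N\big(\mathcal B(A\rho/\delta),h\big)\,\big(1+k(h,\rho/A)\big)\big(1+\sigma^2/\rho^2\big),\tag{5}$$
where $\rho$ and $h$ are dyadic and $A=\ell^C$.

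*Proof.* Work on the event of Theorem 1. If $U$ contains the maximizers of $|\Delta|$, then $|\hat M-M|\le\rho$, and step 3 retains them. Induction proves coverage, and the claims about reports follow.

Every retained point has $|\Delta|\ge M-4\rho$. Thus $U\subseteq\{|\Delta|\ge M-8\rho\}$ at the start of each level $\rho<1$. Apply Theorem 3 to $\Delta$ and to $-\Delta$. Outside probability $2\delta$, at every level $U$ lies in two translates of $\mathcal B(8\ell^4\rho/\delta)$. This includes $\rho=1$, because $D\le4$.

Hence $U$ meets at most $2^{d+1}\mathcal N(\mathcal B(8\ell^4\rho/\delta),h)$ dyadic cubes of side $h$, and each costs at most (1). Interleaving and summing over levels lose at most a factor $\ell^2$. Enlarging $A$ gives (5). □

**Corollary 1 (parametric rate).** Under Assumption 1, suppose that for some $a_1,a_2,\beta>0$, all unknown to the procedure,
$$a_1(\|u\|/K)^\beta\le D(u)\le a_2(\|u\|/K)^\beta\qquad(u\in\Omega-\Omega).$$
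Then, with probability at least $1-\alpha-2\delta$,
$$T\le\ell^C\Big(\frac{\ell^Ca_2}{\delta a_1}\Big)^{d/\beta}\big(1+\sigma^2/\epsilon^2\big).$$
Conversely, let the noise be independent $N(0,\sigma^2)$, and let the covariance be at least $c_0>0$ on $\Omega-\Omega$. Any procedure returning an interval of length $2\epsilon$ with coverage $1-\alpha$, even one that knows the law, has $T\ge\sigma^2\big(c_0^2/(11\epsilon^2)-1\big)$ with probability at least $1-2\alpha$.

A fixed Matérn kernel of smoothness $s>0$ on $[-1,1]^d$ satisfies both kernel conditions with $\beta=\min\{s,2\}$. The ratio $a_2/a_1$ is bounded uniformly in $K$, except for a factor $\sqrt{\log 2K}$ at $s=2$. The squared-exponential kernel satisfies them with $\beta=2$. For each of these kernels, fixed $\sigma>0$ and fixed $\delta$, the certificate therefore has the optimal dependence on $\epsilon$ up to logarithms.

**Proposition 1 (limits of the contract).** Let $\epsilon\le1/16$. Consider a procedure whose interval has length $2\epsilon$ and covers $M$ with probability at least $0.9$ under every law in a class. Let $\mathbb E_0T$ be its expected cost at $\Delta\equiv0$.

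(a) If the class consists of all stationary fields, or of all Gaussian fields, with second moments at most one, then $\mathbb E_0T\ge|\Omega|/2$, even without noise.

(b) For the class of Assumption 1 with $N(0,\sigma^2)$ noise, $\mathbb E_0T\ge c\,\sigma^2\epsilon^{-2}\log(2|\Omega|)$.

The proofs of Corollary 1 and Proposition 1 are in Appendix D.

## 4 SCOPE AND CONCLUSION

For a stationary Gaussian contrast, the smoothness needed for a worst-case certificate can be learned from the queries themselves. The grid resolution, and with it any supplied roughness bound, adds only a polylogarithmic overhead. Proposition 1(b) shows that some such overhead must remain.

Coverage is averaged over the field and is not asserted at each fixed surface. We count queries, while computation is polynomial in the grid size. The logarithmic exponents are not optimized, and on the cube they grow with $d$. Near-optimality is proved for bands under every covariance. For intervals for $M$ it is proved only in the setting of Corollary 1, and we do not claim that (5) is optimal for every covariance.

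## REFERENCES

Anonymous. Sharp certificates for worst-case controlled cost sensitivity. Submission to ICLR 2027, 2026.

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

F. Berkenkamp, A. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 20, 2019.

A. Capone, A. Lederer, and S. Hirche. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022.

N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

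E. Giné and R. Nickl. Confidence bands in density estimation. *Annals of Statistics*, 38, 2010.

A. Gotovos, N. Casati, G. Hitz, and A. Krause. Active learning for level set estimation. *IJCAI*, 2013.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57, 2011.

M. Huxley. The large sieve inequality for algebraic number fields. *Mathematika*, 15, 1968.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 27, 2009.

H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117, 1967.

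M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

R. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.

R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91, 1954.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## APPENDIX

Call an event *rare* if its probability is at most $e^{-\ell/2}$. Over all possible calls of BAND we exclude at most $(|\Omega|\ell)^C$ rare events, with $C$ independent of $C_*$. For large $C_*$ their total probability is at most $\alpha$.

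## A ONE THRESHOLDING STEP

Let $G$ be a set of $N\le|\Omega|$ points with the uniform probability measure. Let $(\phi_\omega)$ be a real orthonormal basis with $|\phi_\omega|\le\sqrt2$. For a fixed function $F=\sum_\omega c_\omega\phi_\omega$, put
$$E(\theta)^2=\sum_\omega\min\{c_\omega^2,\theta^2\}.$$
Let $F_0$ be a known function with $\|F-F_0\|_\infty\le B$. Let $(X_t,R_t)$, $t\le n$, be i.i.d., with $X_t$ uniform and
$$R_t\in\{-B,B\},\qquad \mathbb E[R_t\mid X_t]=(F-F_0)(X_t).\tag{6}$$

Fix a smooth odd function $\eta_1$ that vanishes on $[-1,1]$, is the identity outside $[-2,2]$, and satisfies $0\le\eta_1(y)\le y$ for $y\ge0$. Set $\theta=4B\sqrt{\ell/n}$ and $\eta(y)=\theta\eta_1(y/\theta)$. The estimate is
$$\hat F=\sum_\omega\eta(\tilde c_\omega)\phi_\omega,\qquad \tilde c_\omega=\langle F_0,\phi_\omega\rangle+\frac1n\sum_tR_t\phi_\omega(X_t).$$
Let $\hat s$ be its number of nonzero coefficients. With $g\sim N(0,1)$, define
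$$\bar\eta(y)=\mathbb E\,\eta(y+Bg/\sqrt n),\qquad \bar F=\sum_\omega\bar\eta(c_\omega)\phi_\omega .$$

The support of $\hat F$ depends on the signs of all the coefficients, so a random-sign argument cannot be applied to it directly. The function $\bar F$ has no such dependence: each coefficient passes through one odd map, which does not involve $F_0$.

**Lemma 1 (decoupling).** There is an absolute $C_1\ge1$ such that, outside a rare event and with $E=E(\theta)$,
$$\theta^2\hat s+\|F-\hat F\|_2^2\le C_1E^2,\qquad \|\hat F-\bar F\|_\infty\le C_1(E+E^2/B).\tag{7}$$

*Proof.* Let $S=\{\omega:|c_\omega|>\theta/2\}$ and $s=|S|$, so $\theta^2s\le4E^2$. By Hoeffding's inequality, $|\tilde c_\omega-c_\omega|\le\theta/2$ for all $\omega$, outside probability $2Ne^{-\ell}$. Then $\hat F$ is supported on $S$, where its coefficient errors are at most $5\theta/2$. This proves the first bound.

For $|y|\le\theta/2$ we have $|\bar\eta'(y)|\le C\Pr(|g|>2\sqrt\ell)\le Ce^{-\ell}$, and $\bar\eta(0)=0$. The part of $\bar F$ outside $S$ is therefore uniformly at most $Ce^{-\ell}\sqrt N E\le CE$. It remains to bound, for $s\ge1$ and each $z\in G$,
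$$\sum_{\omega\in S}\phi_\omega(z)\big[\eta(\tilde c_\omega)-\bar\eta(c_\omega)\big].\tag{8}$$

*Interpolation.* Put $r_\omega=\langle F-F_0,\phi_\omega\rangle$, so $\sum_\omega r_\omega^2\le B^2$. Define
$$Z_{t\omega}=\frac{R_t\phi_\omega(X_t)-r_\omega}{n},\qquad y_{t\omega}=c_\omega+\sum_{i\le t}Z_{i\omega},\qquad u_t(y)=\mathbb E\,\eta\Big(y+\frac{B\sqrt{n-t}}{n}\,g\Big).$$
Then $|Z_{t\omega}|\le3B/n$ and $\mathbb EZ_{t\omega}=0$. Since $R_t^2=B^2$, also $\mathbb EZ_{t\omega}^2=(B^2-r_\omega^2)/n^2$. The derivatives satisfy $|u_t^{(j)}|\le C\theta^{1-j}$ for $j=1,2,3$.

The bracket in (8) equals $u_n(y_{n\omega})-u_0(y_{0\omega})$. Because $u_{t-1}(y)=\mathbb Eu_t(y+Bg/n)$, Taylor's formula gives
$$u_t(y_{t\omega})-u_{t-1}(y_{t-1,\omega})=u_t'\,Z_{t\omega}+\tfrac12u_t''\,\Big(Z_{t\omega}^2-\frac{B^2}{n^2}\Big)+O\Big(\frac{B^3}{\theta^2n^3}\Big),$$
with the derivatives evaluated at $y_{t-1,\omega}$. Multiply by $\phi_\omega(z)$ and sum over $\omega\in S$ and $t$.

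We use Freedman's (1975) inequality. A martingale with increments bounded by $m$ and total conditional variance at most $v$ has modulus at most $C(\sqrt{v\ell}+m\ell)$, outside probability $2e^{-\ell}$.

*First-order terms.* The increment at time $t$ is $R_th_t(X_t)/n$ minus its conditional mean, where
$$h_t=\sum_{\omega\in S}\phi_\omega(z)\,u_t'(y_{t-1,\omega})\,\phi_\omega$$
is determined by the past. Orthonormality gives $\|h_t\|_2^2\le Cs$, and boundedness gives $\|h_t\|_\infty\le Cs$. The sum therefore has modulus at most
$$C\big(B\sqrt{s\ell/n}+Bs\ell/n\big)\le C(\theta\sqrt s+\theta^2s/B).$$

*Second-order terms.* The increment at time $t$ is bounded by $CsB^2/(\theta n^2)$. Its conditional mean is bounded by $C\sum_\omega r_\omega^2/(\theta n^2)\le CB^2/(\theta n^2)$. The means sum to at most $C\theta$. The centred sum has modulus at most $C\sqrt{n\ell}\,sB^2/(\theta n^2)\le CsB/n$.

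*Remainders.* These sum to at most $CsB^3/(\theta^2n^2)\le CsB/n$.

Finally, $sB/n\le\theta^2s/B$ and $\theta\le\theta\sqrt s\le2E$. A union bound over $z$ leaves total failure probability $CNe^{-\ell}\le e^{-\ell/2}$. □

## B WINDOWS AND INDEPENDENT SIGNS

**Blocks.** Translate the cube $Q$ to $\{0,\dots,h-1\}^d$. Partition each coordinate range into the endpoint $\{0\}$, the intervals $[m,2m)$ for $m=1,2,4,\dots,h/4$, and their mirror images. A *block* is a product of such pieces. There are at most $\ell^d$ blocks.

An endpoint has the window $1$ on a support of length one. For $[m,2m)$, put $b=\lfloor m/\ell\rfloor+1$. Convolve $\mathbf 1_{[0,2m)}$ with $\ell$ copies of the uniform distribution on $\{0,\dots,b-1\}$. Since $\ell(b-1)\le m$, the resulting window $w$ takes values in $[0,1]$, equals one on $[m,2m)$, and vanishes outside $[0,3m)\subseteq[0,h)$. Moreover
$$\Big|\frac1{3m}\sum_xw(x)e(\xi x)\Big|\le\min\{1,(2b\|\xi\|)^{-\ell}\},$$
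which is at most $2^{-\ell}$ when $\|\xi\|>\ell/m$. Mirror images use reflected windows.

For a block, let $w$ now denote the product window. Let $G\subseteq Q$ be the product of the supporting intervals, with sides $N_1,\dots,N_d\le h$ and $N$ points. Put $F=w\Delta$ on $G$. Then $F=\Delta$ on the block, and a query of $\Delta$ gives a query of $F$ with no larger noise. We use the Hartley basis
$$\phi_\omega(x)=\cos(2\pi\omega\cdot x)+\sin(2\pi\omega\cdot x),\qquad \omega\in\prod_j(N_j^{-1}\mathbb Z/\mathbb Z),$$
which is orthonormal on $G$ and bounded by $\sqrt2$.

Let $V_\omega$ be the union of the box $\{\xi:\|\xi_j-\omega_j\|\le3\ell/N_j\text{ for all }j\}$ and its negative. The window bound gives
$$|\langle we_\xi,\phi_\omega\rangle|^2\le2\cdot4^{-\ell}\qquad(\xi\notin V_\omega).\tag{9}$$
Each $V_\omega$ meets at most $\kappa=2(12\ell+1)^d$ of these sets, itself included.

In the setting of Theorem 1A there is one block, $G=\Omega$. There we take $w=1$, $\phi_\omega=\operatorname{Re}\chi_\omega+\operatorname{Im}\chi_\omega$ for the characters $\chi_\omega$, $V_\omega=\{\pm\omega\}$ and $\kappa=2$.

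**Lemma 2 (cancellation and compressibility).** Put $a=C\sqrt{\kappa\ell}$ with $C$ large. Outside a rare event depending only on $\Delta$, the following two statements hold.

(a) For all powers of two $B\in(2\epsilon,4\ell]$ and $n\le N$,
$$\|F-\bar F\|_\infty\le aE(\theta)+\epsilon/10 .$$

(b) For all $\theta,r>0$,
$$E(\theta)^2\le\kappa\,(1+k(h,r))\,\theta^2+C\ell\,(r^2+N4^{-\ell}).$$

*Proof.* For a symmetric Borel set $V$, let $\Delta_V$ be the part of the spectral representation of $\Delta$ carried by $V$. It includes the mean if $0\in V$. These real Gaussian fields are independent for disjoint sets. Let $\bar\nu=\nu+\mu^2\delta_0$, which has mass at most one.

(a) Put $c_\omega^0=\langle w\Delta_{V_\omega},\phi_\omega\rangle$. By (9), $\mathbb E(c_\omega-c^0_\omega)^2\le2\cdot4^{-\ell}$. Markov's inequality gives
$$\sum_\omega|c_\omega-c_\omega^0|\le\epsilon/(20a)\tag{10}$$
outside probability $CNa2^{-\ell}/\epsilon$.

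Greedily colour the frequencies with $\kappa$ colours so that the sets $V_\omega$ of one colour are disjoint. Within a colour, the $c^0_\omega$ are independent Gaussians, and all but at most one are centred.

The function $\lambda(y)=y-\bar\eta(y)$ is odd, $C$-Lipschitz and bounded by $2\theta$. Hence $|\lambda(y)|\le C\min\{|y|,\theta\}$. Fix a colour and a point $z$, and condition on the moduli $|c_\omega^0|$ of that colour. The centred coefficients then have independent fair signs. Hoeffding's inequality, with the possible uncentred term bounded directly, gives
$$\Big|\sum_{\omega\text{ of this colour}}\lambda(c^0_\omega)\phi_\omega(z)\Big|\le C\sqrt\ell\,\Big(\sum_{\omega\text{ of this colour}}\min\{(c_\omega^0)^2,\theta^2\}\Big)^{1/2}$$
outside probability $2e^{-\ell}$. Take a union over colours, points and the at most $\ell^2$ pairs $(B,n)$. Summing over colours by Cauchy–Schwarz yields
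$$\Big\|\sum_\omega\lambda(c^0_\omega)\phi_\omega\Big\|_\infty\le a\Big(\sum_\omega\min\{(c^0_\omega)^2,\theta^2\}\Big)^{1/2}.$$
By (10), replacing $c^0$ by $c$ changes each side by at most $\epsilon/20$. Since $F-\bar F=\sum_\omega\lambda(c_\omega)\phi_\omega$, this proves (a).

(b) Outside probability $2Ne^{-\ell}$, every coefficient satisfies $c_\omega^2\le C\ell\,\mathbb Ec_\omega^2$. Take centres $\xi_1,\dots,\xi_k$ attaining $k(h,r)$. Let $V$ consist of $0$ and the closed $1/h$-neighbourhoods of the $\pm\xi_i$, so $\bar\nu(V^c)\le r^2$. On a group, take $V=\{0,\pm\xi_1,\dots,\pm\xi_k\}$.

Since $1/h\le1/N_j$, the set $\Lambda=\{\omega:V_\omega\cap V\ne\emptyset\}$ has at most $\kappa(1+k)$ elements. Using Parseval's identity on $V^c$ and (9) on $V$,
$$\sum_{\omega\notin\Lambda}\mathbb Ec_\omega^2=\int\sum_{\omega\notin\Lambda}|\langle we_\xi,\phi_\omega\rangle|^2\,d\bar\nu(\xi)\le r^2+2N4^{-\ell}.$$
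Now $E(\theta)^2\le|\Lambda|\theta^2+\sum_{\omega\notin\Lambda}c_\omega^2$ gives (b). For large $C_*$, the excluded probabilities sum to at most $e^{-\ell/2}$. □

## C PROOF OF THEOREMS 1 AND 1A

**The procedure.** BAND treats each block separately. Let $c_1>0$ be a small absolute constant, fixed below. An *evaluation* of $F$ at a point is the average of $\lceil1+Ca^4\ell\sigma^2/\rho^2\rceil$ queries, with $C$ large in terms of $c_1$. Outside a rare event its error is at most $c_1^2\rho/(10a^2)$.

Start with $F_0=0$ and with $B$ the least power of two that is at least $2\ell$. While $B>2\rho$, put $\zeta=c_1B/a$ and try $n=1,2,4,\dots\le N$ as follows.

1. Evaluate $F$ at $n$ fresh uniform points $X_t$. Subtract $F_0(X_t)$, clip to $[-B,B]$, and round randomly to $R_t\in\{-B,B\}$, preserving the mean of the clipped value. Form $\hat F$ as in Appendix A.
2. Reject if $\|\hat F-F_0\|_\infty>B$.
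3. Otherwise evaluate $F$ at $\lceil Ca^4\ell\rceil$ fresh uniform points. Let $q$ be the mean squared difference between these evaluations and $\hat F$. Accept if $\theta^2\hat s+q\le2\zeta^2$.

At the first acceptance, set $F_0=\hat F$. If every $n$ is rejected, evaluate $F$ at all points of $G$ and take the result as $F_0$. In either case halve $B$. When $B\le2\rho$, return $F_0$ on the block.

**Invariant.** We show that $\|F-F_0\|_\infty\le B/2$ throughout, which gives the claimed accuracy. Outside rare events, $\max_\Omega|\Delta|\le\ell$ and Lemma 2 holds for every block of every dyadic cube. Condition on such a $\Delta$. The invariant holds initially. All remaining bounds concern fresh samples given the past, so they are unaffected by how calls are chosen or interleaved.

Suppose the invariant holds. Clipping changes the mean of a residual by at most $\mathbb E(|Y|-B/2)_+\le Be^{-\ell}$, where $Y$ is the evaluation error. The pairs in step 1 can therefore be coupled with pairs satisfying (6) exactly, outside probability $Ne^{-\ell}$. Thus (7) holds outside rare events. Together with Lemma 2(a), it gives
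$$\|F-\hat F\|_\infty\le aE+\epsilon/10+C_1(E+E^2/B).$$
Since $\epsilon<B/2$ and $a\ge1$, a sufficiently small $c_1$ ensures
$$E^2\le3\zeta^2\quad\Longrightarrow\quad\|F-\hat F\|_\infty\le B/4.\tag{11}$$

If step 2 is passed, then $\|F-\hat F\|_\infty\le3B/2$. Hoeffding's inequality and the evaluation accuracy then give
$$\big|q-\|F-\hat F\|_2^2\big|\le\zeta^2\tag{12}$$
outside rare events. Splitting the coefficients according to the support of $\hat F$ shows that
$$E^2\le\theta^2\hat s+\|F-\hat F\|_2^2 .$$
Acceptance therefore implies $E^2\le3\zeta^2$, and (11) restores the invariant after $B$ is halved. Evaluating every point restores it as well. No property of the spectrum was used here.

**Spend.** Suppose $C_1E^2\le\zeta^2$. Then (11) gives $\|\hat F-F_0\|_\infty\le3B/4$, so step 2 is passed. By (7) and (12), step 3 accepts.

Apply Lemma 2(b) with $r=\rho/A$, where $A\ge Ca\sqrt\ell$, and write $k=k(h,\rho/A)$. Since $\zeta\ge2c_1\rho/a$, the last term there is at most $\zeta^2/(2C_1)$. As $\theta^2=16B^2\ell/n$, acceptance occurs once
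$$n\ge C\kappa a^2\ell\,(1+k).$$
If every $n\le N$ is rejected, then $N$ is at most twice this threshold.

Each value of $B$ thus takes $O(\kappa a^2\ell(1+k)+a^4\ell^2)$ evaluations. There are at most $\ell$ values of $B$ and at most $\ell^d$ blocks. Multiplying by the cost of an evaluation proves (1) for a suitable $A=\ell^C$. On a group there is one block and $\kappa=2$, so all constants are absolute. □

## D PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Corollary 1, upper bound.** If $\|\xi_j\|>1/h$, the average of $\cos(2\pi\xi_jt)$ over $0\le t<h$ is at most $1/2$. Writing $\mathbf e_j$ for the coordinate vectors, the average of $\psi_{t\mathbf e_j}(\xi)^2$ is then at least $1/4$. Integrating and summing over $j$ gives
$$\nu\{\|\xi\|>1/h\}\le d\,a_2^2(h/K)^{2\beta}.$$

Take $A$ from (5) and put $h'=K\big(\rho/(\sqrt d\,Aa_2)\big)^{1/\beta}$. Let $h$ be the largest dyadic side in $[1,K]$ not exceeding $\max\{1,h'\}$. Then $k(h,\rho/A)\le1$, by the last display, or trivially when $h=1$.

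The set $\mathcal B(A\rho/\delta)$ lies in $\{\|u\|\le\min\{R,K\}\}$, where $R=K(A\rho/(\delta a_1))^{1/\beta}\ge h'$. Since $h\ge\min\{h'/2,K\}$, this set is covered by $C(R/h')^d$ cubes of side $h$. Substituting in (5) proves the bound.

**Corollary 1, lower bound.** We may assume $\sigma>0$. Let $Y$ be the standardization of $\Delta(0)$, and put $g(x)=\operatorname{Cov}(\Delta(x),Y)\in[c_0,1]$. The field $\Delta-Yg$ is independent of $Y$. Condition on it and on the transcript.

As a function of $Y$, $M$ is convex and piecewise linear, with all slopes of modulus at least $c_0$. The values of $Y$ for which the interval covers $M$ therefore have Lebesgue measure at most $4\epsilon/c_0$. The posterior of $Y$ is Gaussian with precision at most $1+T/\sigma^2$.

With probability at least $1-2\alpha$ the posterior coverage is at least $1/2$. In that case
$$\frac12\le\frac{4\epsilon}{c_0}\sqrt{\frac{1+T/\sigma^2}{2\pi}},$$
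which rearranges to the claim. □

**Proposition 1.** Let $\mathcal E$ be the event that the interval contains zero. Then $\Pr_0(\mathcal E)\ge0.9$, and on $\mathcal E$ the interval misses every $M>2\epsilon$.

(a) Let $p_x$ be the probability that $x$ is queried under the zero field. Consider the Gaussian field $g\mathbf 1_{\{x\}}$ with $g\sim N(0,1)$. It has $M>2\epsilon$ with probability at least $0.8$, and its transcript agrees with that of the zero field until $x$ is queried. Hence $0.8(0.9-p_x)\le0.1$, so $p_x\ge1/2$.

For the stationary class, take a unit spike, repeated with period $K$ and shifted uniformly. The same argument bounds the average of the $p_x$. In both cases $\mathbb E_0T\ge\sum_xp_x\ge|\Omega|/2$.

(b) Let the values of $\Delta$ be i.i.d. $N(0,v)$, with $v=\min\{1,C\epsilon^2/\log(2|\Omega|)\}$. For large $C$, $M>2\epsilon$ with probability at least $0.8$. Under this law $\mathcal E$ therefore has probability at most $0.3$. The Kullback–Leibler divergence from the zero-field transcript law to this one is thus bounded below by a constant. By convexity and the chain rule, it is at most $v\,\mathbb E_0T/(2\sigma^2)$. □
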